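# Marginal Screening on Survival Data When Subjects Outlive the Study

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Marginal screening under the accelerated failure time model relies on a synthetic response that has the same conditional mean as the log survival time. Inverse weighting does not supply one when subjects can outlive the study. We ask how well the marginal slopes can then be estimated, and the most correlated predictor selected, without sparsity. We assume bounded standardized predictors, a linear predictor in a known interval of length $\ell$, and independent errors of known law and scale $\sigma$. Censoring is independent and reaches the end of follow-up with positive probability. Let $N=n/\log p\to\infty$ and $L=\log N/\log\log N$. For $p\ge n^2$, the minimax rate of both problems is $N^{-1/2}3^{(1+o(1))L}$ for lognormal survival times, $N^{-\gamma/2+o(1)}$ for log-logistic times, and $\{\tanh(\ell/4\sigma)\}^{(1/2+o(1))L}$ for Weibull times. Here $\gamma\in(0,1)$ is an explicit ratio of elliptic integrals. The Weibull rate is slower than every power of $N$, however long the fixed follow-up. Each rate is attained by marginal least squares with an explicit, slightly biased synthetic response.

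## Introduction

Screening a large collection of predictors one at a time is attractive because a marginal slope can be estimated without fitting the joint model. Huang (2017) and Huang et al. (2019) brought this idea to right-censored outcomes, extending the adaptive resampling test of McKeague and Qian (2015). They work with the accelerated failure time (AFT) model

$$T=\mu(\boldsymbol U)+\sigma\varepsilon,\qquad \mu(\boldsymbol U)=\alpha_0+\boldsymbol U^T\boldsymbol\beta_0, \tag{1}$$

where $T$ is the log survival time and $\boldsymbol U\in\mathbb R^p$. One observes $n$ independent copies of $(X,\delta,\boldsymbol U)$, with $X=\min(T,C)$ and $\delta=1(T\le C)$. The censoring time $C$ is independent of $(T,\boldsymbol U)$ and cannot exceed the end of follow-up $\tau$.

Their procedure regresses the synthetic response of Koul et al. (1981) (henceforth KSV) on each predictor and keeps the largest slope. With $G(t)=P(C\ge t)$, its justification is the identity

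$$E[\delta X/G(X)\mid\boldsymbol U]=E[T\mid\boldsymbol U]. \tag{2}$$

The same identity underlies the efficient procedure of Huang et al. (2023), which allows $\log p=o(n^{1/4})$. Its derivation requires $T\le\tau$ almost surely. In general the left side equals $E[T1(T\le\tau)\mid\boldsymbol U]$. In the lognormal, log-logistic and Weibull models, some subjects always outlive the study.

Huang (2017) notes that the error distribution may be modeled parametrically, and a parametric model does determine what happens after $\tau$. This suggests a question. *If the error law is known, can another synthetic response restore (2)? If not, how well can the most correlated predictor be found?* For fixed $p$ one would simply fit (1) by maximum likelihood. Without censoring, all marginal slopes can be estimated to within order $\sqrt{\log p/n}$. The difficulty arises only when a finite follow-up meets a large $p$.

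We answer the question for bounded predictors, a linear predictor with known bounds, and a known scale. In none of the three classical models is there an exact synthetic response of finite variance, and the consequences differ greatly among them. When $p\ge n^2$, the best possible rate is nearly parametric in the lognormal model, a fractional power in the log-logistic model, and slower than any power in the Weibull model. We find the leading constant in each exponent. The last two phenomena are already present when $p\ge n$. With Laplace errors, consistency itself can be impossible when $p\ge n^2$.

Other synthetic responses, such as that of Leurgans (1987), also need follow-up to cover the support of $T$. High-dimensional censored regression with a fixed limit has been treated under sparsity (e.g., Jacobson and Zou (2022)). Our problem reduces to estimating the mean of a mixing distribution from censored data. Greenshtein and Ritov (2021) study likelihood estimation of such means. Donoho and Liu (1991) and Polyanskiy and Wu (2021) show that minimax rates for linear functionals are given by a modulus of continuity, which must be evaluated separately in each problem. Related moduli arise in the extrapolation of analytic functions (Demanet and Townsend (2019), Brown and Grabovsky (2024)). To our knowledge, neither the three rates found here nor their role in marginal screening has been reported.

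Several of our tools are borrowed. Pairing polynomial approximation with moment matching follows Lepski et al. (1999) and Cai and Low (2011). Assigning random parameters to many small cells follows Robins and Ritov (1997). The lognormal case uses the weighted potential theory of Saff and Totik (1997).

Chapter 1 formulates the problem, introduces the estimator and states the rates. Chapter 2 relates them to competing methods. All proofs are in the supplementary materials.

## Chapter 1. Screening under limited follow-up

### 1 Model and risks

Fix $M\ge1$, $g_0\in(0,1]$, $\tau\in\mathbb R$, $\sigma>0$ and an interval $I=[\mu_-,\mu_+]$ of length $\ell>0$. We consider all distributions that satisfy (1) and the following conditions, with $p\ge2$.

- **(A1)** $EU_j=0$, $EU_j^2=1$ and $|U_j|\le M$ for all $j$, and $\mu(\boldsymbol U)\in I$ almost surely.
- **(A2)** $\varepsilon$ is independent of $\boldsymbol U$ and has a given density $f$.
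- **(A3)** $C$ is independent of $(T,\boldsymbol U)$, $C\le\tau$ almost surely, and $P(C=\tau)\ge g_0$.

The quantities $f$, $\sigma$, $I$ and $\tau$ are known. The coefficients, the law of $\boldsymbol U$ and the function $G$ are unknown. We treat four error laws:

- standard normal;
- logistic, with $P(\varepsilon>x)=1/(1+e^x)$;
- extreme value, with $P(\varepsilon>x)=\exp(-e^x)$;
- Laplace, with $f(x)=e^{-|x|}/2$.

The first three give lognormal, log-logistic and Weibull survival times.

The marginal slope of $U_j$ is $\theta_j=\mathrm{Cov}(U_j,T)=E[U_j\mu(\boldsymbol U)]$, and the most correlated predictor maximizes $|\theta_j|$. The minimax risks of estimation and selection are

$$R_{\rm est}=\inf_{\hat{\boldsymbol\theta}}\sup E\max_j|\hat\theta_j-\theta_j|,\qquad R_{\rm sel}=\inf_{\hat j}\sup E\Big[\max_j|\theta_j|-|\theta_{\hat j}|\Big],$$

where the suprema are over (A1)–(A3). Taking $\hat j=\arg\max_j|\hat\theta_j|$ shows that $R_{\rm sel}\le2R_{\rm est}$. Throughout, $N=n/\log p$ and $L=\log N/\log\log N$.

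### 2 Maximally selected estimator with a biased synthetic response

Let $\psi$ be a function that vanishes on $(\tau,\infty)$. Let $\hat G_n$ be the left-continuous Kaplan–Meier estimator of $G$, and $\mathbb P_n$ the empirical distribution. Define

$$Y^\psi=\frac{\delta\psi(X)}{\hat G_n(X)},\qquad \hat\theta_j=\mathbb P_nU_jY^\psi,\qquad \hat j_n=\arg\max_j|\hat\theta_j|. \tag{1.1}$$

The KSV response has $\psi(t)=t$ for $t\le\tau$. Write $m_\psi(\mu)=E\psi(\mu+\sigma\varepsilon)$, and put

$$B(\psi)=\inf_{c\in\mathbb R}\sup_{\mu\in I}|m_\psi(\mu)-\mu-c|,\qquad V(\psi)^2=\sup_{\mu\in I}E\psi(\mu+\sigma\varepsilon)^2 .$$

The constant $c$ is harmless because the predictors are centered.

**Proposition 1.** *Under (A1)–(A3) and any of the four error laws, there is a constant $A$, not depending on $n$, $p$ or $\psi$, such that*

$$E\max_j|\hat\theta_j-\theta_j|\le B(\psi)+AV(\psi)N^{-1/2}.$$

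The function $\psi$ is chosen once, before any predictor is examined. After that, (1.1) costs no more to compute than the KSV estimator.

### 3 Minimax rates

Put $a=e^{(\tau-\mu_+)/\sigma}$ and $b=e^{(\tau-\mu_-)/\sigma}$, and define

$$\gamma=\int_0^a\frac{dx}{\sqrt{(x+1)(a-x)(b-x)}}\Bigg/\int_{-1}^a\frac{dx}{\sqrt{(x+1)(a-x)(b-x)}}\ \in(0,1). \tag{1.2}$$

**Theorem 1.** *Suppose that (A1)–(A3) hold, $p\ge n^2$ and $N\to\infty$. Let $R$ denote either $R_{\rm est}$ or $R_{\rm sel}$.*

*(a) For normal errors, $R=N^{-1/2}\,3^{(1+o(1))L}$.*

*(b) For logistic errors, $R=N^{-\gamma/2+o(1)}$.*

*(c) For extreme value errors, $R=\{\tanh(\ell/4\sigma)\}^{(1/2+o(1))L}$.*

*(d) For Laplace errors, $R=O(N^{-1/2})$ if $\mu_+\le\tau$, and $\liminf R>0$ if $\mu_+>\tau$.*

*The upper bounds are attained by (1.1) and do not require $p\ge n^2$.*

**Theorem 2.** *Suppose that (A1)–(A3) hold, $p\ge n$ and $N\to\infty$. Then (b) remains true, and for extreme value errors both risks equal $N^{-o(1)}$.*

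**Remark 1.** In cases (a)–(c), no $\psi$ has both $B(\psi)=0$ and $V(\psi)<\infty$, since Proposition 1 would then give the rate $N^{-1/2}$. Thus (2) cannot be restored.

**Remark 2.** Only the log-logistic exponent depends on the length of follow-up. It tends to $1/2$ as $\tau\to\infty$ and to $0$ as $\tau\to-\infty$. If the probability of surviving past $\tau$ ranges from $1/3$ to $2/3$ across subjects, then $(a,b)=(1/2,2)$ and $\gamma/2\approx0.22$. In (a) and (c), $\tau$ enters only through the $o(1)$ terms, which are not uniform in $\tau$.

**Remark 3.** The lower bounds use a benign design. The predictors are the main effects and interactions of independent binary factors, padded with independent noise variables. They take values $\pm1$ and have identity covariance matrix. One coefficient stands out, and all the others are $O_P(\sqrt{\log p/p})$. The bounds remain valid when this design and $G$ are known. They also hold in any larger model, such as one with unknown $\sigma$. In particular, by (d), uniformly consistent selection is impossible in the semiparametric AFT model when $\mu_+>\tau$ and $p\ge n^2$.

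**Remark 4.** The following picture guides the proofs. In terms of the rate parameter $\lambda=e^{(\tau-\mu)/\sigma}$, the target $\mu$ is a logarithm, with a branch point at $0$. The means $m_\psi$ are entire in $\lambda$ for the Weibull model, so imitating this branch point is very expensive. For the log-logistic model they may be singular on $(-\infty,-1]$, which covers part of the cut of the logarithm. For the lognormal model, $m_\psi$ and the target are both entire in $\mu$, and only their growth has to be matched.

## Chapter 2. Competing methods

**The KSV estimator.** With $\sigma=1$ and $F$ the distribution function of $\varepsilon$, the KSV response has $m_\psi'(\mu)=F(\tau-\mu)-\tau f(\tau-\mu)$. A change of time unit translates $\tau$ and $I$ together, and can make this derivative negative throughout $I$. With a single predictor, the limiting KSV slope then has the wrong sign. This concerns slopes and selection. It has no bearing on the level of a test of independence between $T$ and $\boldsymbol U$.

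**Restricted survival times.** Taking $\psi(t)=\min(t-\tau,0)$ estimates $\mathrm{Cov}(U_j,\min(T,\tau))$ at the rate $N^{-1/2}$, by the proof of Proposition 1. This is a different target. Theorem 1 measures the cost of insisting on the AFT slopes.

**Special designs.** For Gaussian predictors, Stein's identity gives $\mathrm{Cov}(U_j,X)=P(\delta=1)\theta_j$, which is the Tobit correction of Greene (1981). No extrapolation is then needed. By Remark 3, knowing the design and having uncorrelated predictors is not enough for such a correction to exist.

## Conclusion

Without censoring, the dimension affects marginal screening only through $\log p$. With a finite follow-up this can fail, even in a correctly specified parametric AFT model. Three error laws that are often used interchangeably then have three different kinds of minimax rate, and a suitable synthetic response attains each of them.

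Our upper bounds require $\sigma$ and $I$ to be known, and we do not know the rates when $\sigma$ must be estimated. The constants in Theorem 1(a) and (c) are shown to be sharp only for $p\ge n^2$. The results are asymptotic, and we have not studied finite-sample tuning or the calibration of tests based on $Y^\psi$.

## Supplementary Materials

We rescale so that $\sigma=1$. The risks are unchanged by a common translation of $T$, $C$, $\tau$ and $I$, so each proof may choose its own origin. The letter $A$ denotes a finite constant that may change from line to line. It depends only on the fixed quantities of the model and on auxiliary parameters, such as $\eta\in(0,1)$, that are held fixed as $N\to\infty$.

We use one elementary fact, which follows from expansion in Chebyshev polynomials.

**(F)** If a polynomial of degree at most $k$, $k\ge1$, is bounded by $1$ on a fixed nondegenerate interval, then the absolute values of its coefficients sum to at most $A^k$.

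### Proof for Proposition 1

Let $\tilde Y=\delta\psi(X)/G(X)$. Since $\psi$ vanishes beyond $\tau$, we have $E[\tilde Y\mid T,\boldsymbol U]=\psi(T)$ and $E\tilde Y^2\le V(\psi)^2/g_0$. As $EU_j=0$ and $E|U_j|\le1$, it follows that $|EU_j\tilde Y-\theta_j|\le B(\psi)$. Symmetrization and the maximal inequality for Rademacher sums give

$$E\max_j|\mathbb P_nU_j\tilde Y-EU_j\tilde Y|\le2M\{2\log(2p)E\tilde Y^2/n\}^{1/2}\le AV(\psi)N^{-1/2}.$$

It remains to replace $G$ by $\hat G_n$. The inequality of Bitouzé et al. (1999), with the roles of failure and censoring exchanged, states that for an absolute constant $A_0$ and all $x>0$,

$$P\Big(\sqrt n\sup_tP(T>t)\,|\hat G_n(t)-G(t)|>x\Big)\le2.5\,e^{-2x^2+A_0x}.$$

Here $P(T>\tau)\ge P(\mu_-+\varepsilon>\tau)>0$. Hence $\xi=\sup_{t\le\tau}|\hat G_n(t)-G(t)|$ satisfies $E\xi^2\le A/n$ and $P(\xi>g_0/2)\le Ae^{-n/A}$. Because $\hat G_n(X_i)\ge1/n$,

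$$\xi':=\max_i|1/\hat G_n(X_i)-1/G(X_i)|\le2\xi/g_0^2+(n+1/g_0)1(\xi>g_0/2),$$

so $E\xi'^2\le A/n$. Finally, $\max_j|\mathbb P_nU_j(Y^\psi-\tilde Y)|\le M\xi'\,\mathbb P_n|\psi(T)|$. By Cauchy–Schwarz, this has mean at most $AV(\psi)n^{-1/2}$. □

### Two lemmas for the lower bounds

Let $H_+$ and $H_-$ be probability measures on $I$, which may depend on $n$ and $p$. Let $q_\pm^m$ be the joint density of $\min(\mu+\varepsilon_i,\tau)$, $i=1,\dots,m$, when a single $\mu$ is drawn from $H_\pm$. Define

$$\Delta=\frac12\int\mu\,d(H_+-H_-),\qquad d_m=\int\frac{(q^m_+-q^m_-)^2}{2(q^m_++q^m_-)}\le1,\qquad d_0=0 .$$

Then $d_m$ is the $\chi^2$-divergence of either $q^m_+$ or $q^m_-$ from their average.

**Lemma 1.** *Suppose that $\Delta>0$, $N\to\infty$, and one of the following holds:*

*(i) $p\ge n^2$ and $Nd_1\to0$;*

*(ii) $p\ge n$ and $d_m\le A_1^m\epsilon_n$ for all $m$, where $A_1\ge1$ is fixed and $N\epsilon_n\to0$.*

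*Then $R_{\rm sel}\ge\Delta/2-AN^{-1/2}$ for all large $N$.*

*Proof.* Take $C\equiv\tau$. Let $D=2^s$ be the largest power of two not exceeding $p$, and let $Z$ be uniform on $\{-1,1\}^s$. Let $W_1,\dots,W_{D-1}$ be the products of coordinates over the nonempty subsets of $\{1,\dots,s\}$. Set $U_j=W_j(Z)$ for $j<D$, and let the remaining predictors be independent random signs. Every function of $Z$ is an affine function of $\boldsymbol U$. Hence every map $\mu:\{-1,1\}^s\to I$ gives a member of the model, with $\theta_j=D^{-1}\sum_zW_j(z)\mu(z)$ for $j<D$ and $\theta_j=0$ otherwise.

Draw $J$ uniformly from $\{1,\dots,D-1\}$. Given $J$, draw the values $\mu(z)$ independently, from $H_+$ if $W_J(z)=1$ and from $H_-$ otherwise. Orthogonality gives $E[\theta_j\mid J]=\Delta1(j=J)$. By Hoeffding's lemma, $\xi=\max_j|\theta_j-\Delta1(j=J)|$ satisfies

$$E\xi\le\ell\{\log(2D)/(2D)\}^{1/2}\le AN^{-1/2}.$$

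For every rule $\hat j$,

$$\max_j|\theta_j|-|\theta_{\hat j}|\ge\Delta1(\hat j\ne J)-2\xi. \tag{S.1}$$

Let $m_z$ be the number of subjects with $Z=z$. The predictors are independent of $J$. Given $J$ and the predictors, the outcomes in different cells are independent, with densities $q_\pm^{m_z}$. Compare this law with the product of the averaged densities, and bound each Kullback–Leibler divergence by the $\chi^2$-divergence. The mutual information between $J$ and the data is then at most $\sum_zEd_{m_z}$.

Under (i), this sum is at most $nd_1+\binom n2/D\le nd_1+1$. Under (ii), $m_z$ is binomial with parameters $(n,1/D)$ and $n/D\le2$, so the sum is at most

$$\epsilon_nD\,E[m_zA_1^{m_z}]\le n\epsilon_nA_1e^{2A_1}.$$

In both cases it is $o(\log p)$. Fano's inequality gives $P(\hat j=J)\to0$ uniformly over rules, and we conclude by taking expectations in (S.1). □

For the logistic and extreme value laws, take $\tau=0$ and $\lambda=e^{-\mu}\in[a,b]$. With $C\equiv0$ and $s=e^X\in(0,1]$, the likelihood ratios of one observation, relative to $\lambda=a$, are respectively

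$$\mathcal L(\lambda)=\Big(\frac\lambda a\Big)^\delta\Big(\frac{1+as}{1+\lambda s}\Big)^{1+\delta}\quad\text{and}\quad \mathcal L(\lambda)=\Big(\frac\lambda a\Big)^\delta e^{-(\lambda-a)s}. \tag{S.2}$$

Both are bounded below on $[a,b]$ by a constant $c_*>0$, uniformly in $(s,\delta)$.

**Lemma 2.** *Let $\Phi$ be even, $2\pi$-periodic and analytic on the strip $|\mathrm{Im}\,\zeta|\le y$, with $\Phi(\mathbb R)=[a,b]$. Write $-\log\Phi(\zeta)=\sum_{j\ge0}c_j\cos j\zeta$ for real $\zeta$. Suppose that, for all $(s,\delta)$, the function $\mathcal L\circ\Phi$ is analytic on the strip and bounded there by $\Lambda$. For $k\ge1$, let $H_\pm$ be the law of $-\log\Phi(\zeta)$ when $\zeta$ has density $(1\pm\cos k\zeta)/\pi$ on $[0,\pi]$. Then*

$$\Delta=c_k/2,\qquad d_m\le(\Lambda^2/c_*)^me^{-2ky}.$$

*Proof.* The value of $\Delta$ follows from orthogonality. Take densities with respect to the law of $m$ observations under $\lambda=a$. Then $q_+^m-q_-^m$ is the $k$th cosine coefficient of a product of $m$ functions $\mathcal L\circ\Phi$. Moving the contour to $\mathrm{Im}\,\zeta=y$ bounds it in absolute value by $2\Lambda^me^{-ky}$. Also $q_+^m+q_-^m\ge2c_*^m$. □

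### Proof for Theorems 1 and 2: extreme value errors

Let $\rho=(\sqrt b+\sqrt a)/(\sqrt b-\sqrt a)$, so that $1/\rho=\tanh(\ell/4)$. Given $\lambda$, the variable $e^T$ is exponential with rate $\lambda$.

**Upper bound.** Fix $r\in(1,\rho)$. Choose $a'\in(0,a)$ so close to $a$ that the closed Bernstein ellipse of parameter $r$ about $[a',b]$ lies in the open right half-plane. Put $w=e^{-\lambda/k}$ and $u=k(1-w)$. For large $k$ and $\lambda\in[a,b]$, we have $u\in[a',b]$ and

$$\log\lambda=\log u+\log\{-(k/u)\log(1-u/k)\}.$$

For large $k$, the right side is analytic in $u$ on the ellipse and bounded there uniformly in $k$. Truncating its Chebyshev series gives a polynomial $P_k$ of degree at most $k$ with $|P_k(u)-\log\lambda|\le Ar^{-k}$. By (F),

$$P_k(k(1-w))=\sum_{j=0}^ke_jw^j,\qquad\sum_j|e_j|\le(Ak)^k .$$

Define

$$\psi(t)=\sum_{j=1}^ke_j1(e^t\le j/k).$$

Since $P(e^T\le j/k\mid\lambda)=1-w^j$, we have $m_\psi(\mu)=\sum_{j=0}^ke_j-P_k(u)$. Therefore $B(\psi)\le Ar^{-k}$ and $V(\psi)\le(Ak)^k$. With $k=\lfloor(1-\eta)L/2\rfloor$, Proposition 1 gives

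$$R_{\rm est}\le Ar^{-k}+N^{-\eta/2+o(1)}.$$

Now let $r\uparrow\rho$ and $\eta\downarrow0$.

**Lower bounds.** Take

$$\Phi(\zeta)=\frac{a+b}2-\frac{b-a}2\cos\zeta=\frac{(\sqrt a+\sqrt b)^2}{4}\,(1-2\rho^{-1}\cos\zeta+\rho^{-2}).$$

Then $c_k=2\rho^{-k}/k$, so $\Delta=\rho^{-k}/k$. On the strip of half-width $y$ we have $|\Phi|\le be^y$, so Lemma 2 applies with $\Lambda=\exp(Ae^y)$, where $A$ does not depend on $y$.

If $p\ge n^2$, choose $y=\log k$ and $k=\lceil(1+\eta)L/2\rceil$. Then $d_1\le A^kk^{-2k}=N^{-1-\eta+o(1)}$. Lemma 1(i) gives $R_{\rm sel}\ge\rho^{-(1+\eta+o(1))L/2}$, and letting $\eta\downarrow0$ proves (c).

If only $p\ge n$, fix $y>2\log\rho$ and take $k=\lceil(\log N)/y\rceil$. Then $d_m\le A^mN^{-2}$, and Lemma 1(ii) gives $R_{\rm sel}\ge N^{-(\log\rho)/y+o(1)}$. Since $y$ can be arbitrarily large, both risks equal $N^{-o(1)}$. □

### Proof for Theorems 1 and 2: logistic errors

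Let $\Omega=\mathbb C\setminus(-\infty,-1]$. The next lemma, a form of Stieltjes inversion, supplies the synthetic responses.

**Lemma 3.** *Let $\Pi$ be bounded and analytic on $\Omega$, and real on $(-1,\infty)$. Then*

$$\psi(t)=\frac1{2\pi}\int_{-\pi}^\pi\Pi(e^{-t-iy})\,dy-\Pi(0)$$

*is real, vanishes for $t>0$, and satisfies $m_\psi(\mu)=\Pi(e^{-\mu})-\Pi(0)$.*

*Proof.* Conjugate symmetry shows that $\psi$ is real. For $t>0$ the circle of integration lies inside the unit disc, so $\psi(t)=0$ by the mean value property.

The function $g(z)=\Pi(e^{-z})$ is bounded and analytic on $|\mathrm{Im}\,z|<\pi$. The logistic density $f$ is analytic on the same strip and decays exponentially along horizontal lines. For $|y|<\pi$, shifting the contour gives

$$\int g(\mu+x+iy)f(x)\,dx=\int g(\mu+x)f(x-iy)\,dx .$$

Since $f$ is the derivative of $\frac12\tanh(z/2)$, for $0<y_0<\pi$ we have

$$\frac1{2\pi}\int_{-y_0}^{y_0}f(x-iy)\,dy=\frac1{2\pi}\,\frac{\sin y_0}{\cosh x+\cos y_0}.$$

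This kernel is positive, has mass $y_0/\pi$, and concentrates at $x=0$ as $y_0\uparrow\pi$. Integrating the previous identity over $|y|<y_0$ and passing to the limit gives $m_\psi(\mu)+\Pi(0)=g(\mu)$. □

Consider the Schwarz–Christoffel map

$$\zeta(\lambda)=c\int_a^\lambda\{(x+1)(x-a)(b-x)\}^{-1/2}dx,$$

with integrand positive on $(a,b)$ and $c$ chosen so that $\zeta(b)=\pi$. It maps the upper half-plane onto a rectangle $(0,\pi)\times(0,h)$. The intervals $[a,b]$, $[-1,a]$ and $(-\infty,-1]$ go to the bottom, left and top sides. By (1.2), $\zeta(0)=i\gamma h$. Schwarz reflection has two consequences.

- The function $\Pi_j(\lambda)=\cos j\zeta(\lambda)$ is real on $(-1,\infty)$. It therefore extends analytically to $\Omega$, with $|\Pi_j|\le e^{jh}$.
- The inverse map $\Phi$ extends to an even, $2\pi$-periodic analytic function on $|\mathrm{Im}\,\zeta|<h$, with values in $\Omega$. Its zeros are simple and lie at $\pm i\gamma h+2\pi\mathbb Z$.

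It follows that $\Phi(\zeta)/(1-2e^{-\gamma h}\cos\zeta+e^{-2\gamma h})$ is analytic and zero-free on this strip, and positive on $\mathbb R$. Its logarithm is therefore analytic and periodic on the strip. Hence the cosine coefficients of $-\log\Phi$ satisfy

$$c_j=\frac2je^{-j\gamma h}+O(e^{-jy})\quad\text{for every }y<h. \tag{S.3}$$

**Upper bound.** Apply Lemma 3 to $\Pi=\sum_{j\le k}c_j\Pi_j$. By (S.3),

$$B(\psi)\le Ae^{-k\gamma h},\qquad V(\psi)\le2\sup_\Omega|\Pi|\le Ae^{k(1-\gamma)h}.$$

With $k=\lceil(\log N)/(2h)\rceil$, Proposition 1 gives $R_{\rm est}\le AN^{-\gamma/2}$.

**Lower bound.** Fix $y<h$. The image of $|\mathrm{Im}\,\zeta|\le y$ under $\Phi$ is a compact subset of $\Omega$. On this set, $|1+\lambda s|$ is bounded away from zero uniformly in $s\in[0,1]$. By (S.2), Lemma 2 applies with a constant $\Lambda$. Taking $k=\lceil(1+\eta)(\log N)/(2y)\rceil$ gives

$$d_m\le A^mN^{-1-\eta},\qquad\Delta=N^{-(1+\eta)\gamma h/(2y)+o(1)}.$$

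Because $\gamma<1$, this $\Delta$ dominates $N^{-1/2}$ when $\eta$ is small and $y$ is close to $h$. Apply Lemma 1(ii), and then let $\eta\downarrow0$ and $y\uparrow h$. This proves (b) whenever $p\ge n$. □

### Proof for Theorem 1: normal errors

Let $\varphi$ be the standard normal density. Write $\|P\|_t^2=\int_{-\infty}^tP^2\varphi$ and $\|P\|^2=\int_{\mathbb R}P^2\varphi$. The constant $3$ comes from the following lemma.

**Lemma 4.** *(i) Every polynomial $P$ of degree at most $k$, $k\ge1$, satisfies*

$$\int_{\mathbb R}|xP(x)|\varphi(x)\,dx\le3^ke^{A\sqrt k}\|P\|_0 .$$

*(ii) For each fixed $t$, there are polynomials $P_k$ of degree $k$ with*

$$\|P_k\|_t\le e^{o(k)},\qquad\|P_k\|\le A^k,\qquad\int_{\mathbb R}P_k\varphi\ge3^ke^{o(k)}.$$

*Proof.* The map $y(w)=(1-w)^2/(\sqrt3\,w)$ sends the unit circle onto $\mathcal S=[-4/\sqrt3,0]$, and the punctured unit disc bijectively onto $\mathbb C\setminus\mathcal S$. Put $\omega(w)=\frac12-\frac23w+\frac16w^2$. Define a continuous function $v$ on $\mathbb C$ by

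$$v(y(w))=-\log|w|+\mathrm{Re}\,\omega(w),\qquad0<|w|\le1 .$$

Direct substitution gives

$$v-y^2/4=0\qquad\text{for }|w|=1, \tag{S.4}$$

$$v-y^2/4=s-\tfrac16\sinh2s-\tfrac23\sinh s\le0\qquad\text{for }w=-e^{-s},\ s\ge0, \tag{S.5}$$

$$v-y^2/2=\log u-\tfrac16(u-1)(u-3)\le\log3-\tfrac16(u-3)^2\qquad\text{for }w=1/u,\ u\ge1. \tag{S.6}$$

These three cases cover $y\in\mathcal S$, $y\le-4/\sqrt3$ and $y\ge0$ respectively. Equality holds in (S.6) at $u=3$.

(i) Let $\|P\|_0=1$. Expansion in Legendre polynomials gives $P(x)^2\le(k+1)^2\int_{x-1}^xP^2$. Hence $|P(x)|\le e^{A\sqrt k}e^{x^2/4}$ for $x\in\sqrt k\,\mathcal S$. The function $w^kP(\sqrt k\,y(w))e^{-k\omega(w)}$ is entire. By (S.4), it is bounded by $e^{A\sqrt k}$ on the unit circle. The maximum principle yields

$$|P(\sqrt k\,y)|\le e^{A\sqrt k}e^{kv(y)}\quad\text{for all }y.$$

Substitute $x=\sqrt{k/3}\,(u-2+1/u)$ and use (S.6) to get

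$$\int_0^\infty x|P|\varphi\le3^ke^{A\sqrt k}\int_1^\infty ku\,e^{-k(u-3)^2/6}\,du .$$

The last integral is $O(\sqrt k)$. The negative half-line contributes at most $1$, by Cauchy–Schwarz.

(ii) Let $\kappa$ be the law of $y(e^{i\vartheta})$ when $\vartheta\in[0,\pi]$ has density

$$\frac1\pi\Big(1+\frac23\cos\vartheta-\frac13\cos2\vartheta\Big)=\frac2{3\pi}(2-\cos\vartheta)(1+\cos\vartheta)\ge0 .$$

We have $y(w)-y(e^{i\vartheta})=(1-we^{i\vartheta})(1-we^{-i\vartheta})/(\sqrt3\,w)$. Expanding the logarithms shows that

$$v(y)=\log\sqrt{3e}+\int\log|y-s|\,d\kappa(s).$$

Choose points $s_{k1},\dots,s_{kk}\in\mathcal S$ whose empirical measures converge weakly to $\kappa$, and set

$$Q_k(y)=(3e)^{k/2}\prod_{i=1}^k(y-s_{ki}),\qquad P_k(x)=Q_k\big((x-t)/\sqrt k\big).$$

Then $k^{-1}\log Q_k\to v$ locally uniformly on $(0,\infty)$. Moreover, $k^{-1}\log|Q_k|\le v+o(1)$ uniformly on compact subsets of $\mathbb R$. To see this, bound $\log|y-s|$ above by the continuous kernel $\log\max(|y-s|,\epsilon)$, let $k\to\infty$, and apply Dini's theorem as $\epsilon\downarrow0$. We also have the crude bound $|Q_k(y)|\le(3|y|+7)^k$.

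Write $x=t+\sqrt k\,y$, so that $\varphi(x)=\exp\{-ky^2/2+O(1+\sqrt k|y|)\}$. By the crude bound, for a large fixed $y_0$ the region $|y|>y_0$ contributes at most $1$ to $\int P_k^2\varphi$. The region $|y|\le y_0$ contributes at most $A^k$. By (S.4) and (S.5), the region $-y_0\le y\le0$ contributes at most $e^{o(k)}$. This proves the two norm bounds.

Finally, $P_k$ is positive on $(t,\infty)$. By the equality case of (S.6), $P_k\varphi=3^ke^{o(k)}$ uniformly on a unit interval about $t+\sqrt k\,y(1/3)$. The integral over $(-\infty,t]$ is at least $-\|P_k\|_t$. □

Below, $\mathrm{He}_j$ denotes the $j$th Hermite polynomial. Thus $\|\mathrm{He}_j\|^2=j!$ and

$$\varphi(x-\mu)=\varphi(x)\sum_{j\ge0}\mu^j\,\mathrm{He}_j(x)/j!. \tag{S.7}$$

**Upper bound.** Place the origin at $\min(\tau,\mu_-)$, so that $\tau\ge0$ and $I\subset[0,\infty)$. Let $\psi$ vanish on $(0,\infty)$. On $(-\infty,0]$, let it be the polynomial of degree at most $k$ determined by

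$$\int_{-\infty}^0\psi P\varphi=\int_{\mathbb R}xP\varphi\quad\text{for all polynomials }P\text{ of degree at most }k .$$

Taking $P$ to be this same polynomial, Lemma 4(i) gives $\|\psi\|\le3^ke^{A\sqrt k}$. Since $\varphi(x-\mu)\le\varphi(x)$ for $x\le0\le\mu$, we have $V(\psi)\le\|\psi\|$.

The function $\psi(x)-x$ is orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_k$. By (S.7), for $\mu\in I$,

$$|m_\psi(\mu)-\mu|\le(\|\psi\|+1)\Big(\sum_{j>k}\mu^{2j}/j!\Big)^{1/2}\le A^k/\sqrt{k!}.$$

For $k=\lceil(1+\eta)L\rceil$, this is $N^{-(1+\eta)/2+o(1)}$. Proposition 1 gives $R_{\rm est}\le N^{-1/2}3^{(1+\eta+o(1))L}$, and we let $\eta\downarrow0$.

**Lower bound.** Place the origin in the interior of $I$, and fix $r>0$ with $[-r,2r]\subset I$. Let $k=\lfloor(1-\eta)L\rfloor$ and $k'=\lceil(1+\eta)k\rceil$. Take $P_k$ from Lemma 4(ii) with $t=\tau$, and write

$$P_k=\sum_{j\le k'}e_j\,\mathrm{He}_j/j!,\qquad e_j=0\ \text{ for }j>k .$$

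Then $e_0=\int P_k\varphi$, and $|e_j|\le A^k\sqrt{k!}$ for all $j$. By (F) and the Hahn–Banach theorem, there is a signed measure $\nu_0$ on $[-r,r]$ with moments $e_0,\dots,e_{k'}$ and total variation at most $A^k\sqrt{k!}$. By (S.7), $\nu_0*\varphi=(P_k+\tilde P_k)\varphi$, where

$$\|\tilde P_k\|^2\le A^kk!\sum_{j>k'}r^{2j}/j!\le A^kk!/k'!\to0 .$$

Let $\nu$ be the translate of $\nu_0$ to the right by $r$, minus $\nu_0$. Then $\nu$ is supported in $I$, has total mass zero, and satisfies $\int\mu\,d\nu=re_0$. The ratio $\varphi(x)/\varphi(x+r)$ is bounded for $x\le\tau$, so

$$\int_{-\infty}^\tau(\nu*\varphi)^2/\varphi\le A\|P_k+\tilde P_k\|_\tau^2\le e^{o(k)}. \tag{S.8}$$

Put $K=N^{1/2}e^{\eta k}$. The total variation $|\nu|(I)$ is at most $N^{(1-\eta)/2+o(1)}$, which is eventually less than $K$. With $H_0$ the unit mass at zero, define the probability measures

$$H_\pm=\frac{|\nu|\pm\nu}{2K}+\Big(1-\frac{|\nu|(I)}{2K}\Big)H_0 .$$

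Then $H_+-H_-=\nu/K$ and $H_++H_-\ge H_0$. Separating uncensored from censored observations gives

$$d_1\le\frac1{2K^2}\left\{\int_{-\infty}^\tau\frac{(\nu*\varphi)^2}{\varphi}+\frac{\big(\int_{-\infty}^\tau\nu*\varphi\big)^2}{P(\varepsilon>\tau)}\right\}\le\frac{e^{o(k)}}{K^2},$$

by (S.8) and Cauchy–Schwarz. Thus $Nd_1\to0$, while

$$\Delta=\frac{re_0}{2K}\ge N^{-1/2}3^ke^{-\eta k+o(k)}.$$

This dominates $N^{-1/2}$. Apply Lemma 1(i) and let $\eta\downarrow0$ to obtain (a). □

### Proof for Theorem 1: Laplace errors

Take $\tau=0$. Suppose first that $\mu_+\le0$. Given $\mu\in I$ and $T>0$, the variable $T$ is standard exponential. Hence $\psi(t)=(t-1)1(t\le0)$ has $m_\psi(\mu)=\mu-1$, and Proposition 1 gives the rate $N^{-1/2}$.

Now suppose that $\mu_+>0$. For $\mu\ge0$, the density of $T$ on $(-\infty,0]$ is $e^xe^{-\mu}/2$. Let $H_+$ put equal mass on two distinct points of $I\cap[0,\infty)$. Let $H_-$ be the unit mass at $-\log\int e^{-\mu}\,dH_+$, which lies between these points. Then $d_1=0$. By Jensen's inequality, $\Delta$ is a positive constant. Lemma 1(i) completes the proof of (d). □
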